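# EXACT LOWER ESTIMATES FOR MOMENTS OF DECOUPLED MULTILINEAR FORMS WITHOUT SYMMETRY

Claude

*Autonomous unpublished manuscript*

**Running head:** Exact moment estimates without symmetry

**Abstract.** For $t=4$ and every real $t\ge5$, we find the infimum of the $t$th absolute moment of a decoupled multilinear form, of any order and with any real coefficients, in independent mean zero random variables whose individual variances and $t$th absolute moments are given. For these exponents this removes the symmetry assumption from the exact lower estimate of Ibragimov, Sharakhmetov and Cecen for decoupled bilinear forms. The restrictions are necessary. The formula is false without symmetry for each $4<t<5$, and its counterpart for ordinary bilinear forms is false without symmetry for each $t\ge4$.

**1. Introduction.** Rosenthal's (1970) inequality and its multilinear versions (see Giné et al. (2000)) describe moments of sums and forms in independent random variables (r.v.'s) up to constant factors. A finer problem is to find the extreme values of the $t$th moment when the second and $t$th moments of each r.v. are prescribed. For sums of symmetric r.v.'s, exact answers are due to Utev (1985), Figiel et al. (1997) and Ibragimov and Sharakhmetov (1997). Ibragimov, Sharakhmetov and Cecen (1999) obtained them for bilinear forms. We recall relations (3) and (9) of their main theorem. Throughout, $\varepsilon$ with any indices or primes denotes independent symmetric random signs.

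**Theorem 1.** Consider independent symmetric r.v.'s $X_1,Y_1,\dots,X_n,Y_n$ with $EX_i^2=a_i^2$, $E|X_i|^t=b_i$, $EY_i^2=c_i^2$, $E|Y_i|^t=d_i$, where $a_i,c_i>0$, $b_i\ge a_i^t$, $d_i\ge c_i^t$. The quantity

$$
\begin{aligned}
&\sum_{i\ne j}(b_i-a_i^t)(d_j-c_j^t)+\sum_j(d_j-c_j^t)E\Big|\sum_{i\ne j}a_i\varepsilon_i\Big|^t\\
&\qquad+\sum_i(b_i-a_i^t)E\Big|\sum_{j\ne i}c_j\varepsilon'_j\Big|^t+E\Big|\sum_{i\ne j}a_ic_j\varepsilon_i\varepsilon'_j\Big|^t
\end{aligned}\tag{1}
$$

is the infimum of $E|\sum_{i\ne j}X_iY_j|^t$ if $t\ge4$, and its supremum if $2<t<4$.

De la Peña et al. (2003) gave sharp bounds for sums of multilinear forms in nonnegative or symmetric r.v.'s. Chasapis et al. (2023) treated sums of symmetric mixtures and of symmetric log-concave r.v.'s. Without symmetry, exact *upper* bounds for sums are known when only the totals $\sum EX_i^2$ and $\sum E|X_i|^t$ are fixed. Pinelis (2015) found them for $2<t\le3$ and $t\ge5$. The remaining exponents were settled by Ivanisvili and by Chen et al. (2027); see the latter paper for the history. Cox and Kemperman (1983) and Ruzankin (2014) proved sharp inequalities for two mean zero summands in terms of their $t$th moments alone.

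The present paper proves that (1) remains the infimum over all mean zero r.v.'s when $t=4$ or $t\ge5$, and gives the corresponding formula for arbitrary decoupled multilinear forms. The case $t=4$ is elementary. For real $t\ge5$ we have not found the result in the literature even for sums. We also show that it fails for $4<t<5$.

The proof of Theorem 1 replaces one r.v. at a time, using the inequality $E|X+z|^t-E|X|^t\ge E|a\varepsilon+z|^t-a^t$, where $a^2=EX^2$ and $t\ge4$. If $EX^3\ne0$, this inequality is false for large $z$ of one sign. We therefore reduce the problem to two-point laws and vary all their skewness parameters together. A comparison of signed moments (Lemma 4) determines the sign of the derivative in the parameter of largest modulus. This covers $5\le t\le7$. A second inequality, which allows an arbitrary shift (Lemma 6), can be carried from $t-2$ to $t$ and covers the larger exponents.

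**2. Main results.** Let $\ell,n\ge1$, and let $\kappa(\mathbf i)$, $\mathbf i=(i_1,\dots,i_\ell)\in\{1,\dots,n\}^\ell$, be real numbers. Let $a_{ki}>0$ and $b_{ki}\ge a_{ki}^t$ for $k\le\ell$, $i\le n$. Denote by $M(a,b)$ the class of arrays $X=(X_{ki})$ of independent r.v.'s with

$$EX_{ki}=0,\qquad EX_{ki}^2=a_{ki}^2,\qquad E|X_{ki}|^t=b_{ki}.$$

Set $Q(X)=\sum_{\mathbf i}\kappa(\mathbf i)X_{1i_1}\cdots X_{\ell i_\ell}$.

**Theorem 2.** If $t=4$ or $t\ge5$, then

$$
\inf_{X\in M(a,b)}E|Q(X)|^t=\sum_{I\subseteq\{1,\dots,\ell\}}\ \sum_{(i_k)_{k\in I}}\ \prod_{k\in I}(b_{ki_k}-a_{ki_k}^t)\;E\Big|\sum_{(i_k)_{k\notin I}}\kappa(\mathbf i)\prod_{k\notin I}a_{ki_k}\varepsilon_{ki_k}\Big|^t.\tag{2}
$$

In particular, for these $t$, independent mean zero r.v.'s with standard deviations $a_i$ and finite $t$th moments satisfy

$$E\Big|\sum_iX_i\Big|^t\ge\sum_i\big(E|X_i|^t-a_i^t\big)+E\Big|\sum_ia_i\varepsilon_i\Big|^t.\tag{3}$$

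For $\ell=2$ and $\kappa(i,j)=1_{\{i\ne j\}}$, the right side of (2) is (1). The proof also gives an estimate for r.v.'s with arbitrary means.

**Theorem 3.** If $t\ge5$ and $X_1,\dots,X_n$ are independent r.v.'s with standard deviations $a_i$ and finite $t$th moments, then

$$E\Big|\sum_iX_i\Big|^t\ge\Big|\sum_iEX_i\Big|^t+E\Big|\sum_ia_i\varepsilon_i\Big|^t.\tag{4}$$

The next two theorems show where symmetry is indispensable.

**Theorem 4.** Let $4<t<5$. For every sufficiently large odd $n$ there are independent identically distributed two-valued r.v.'s with mean zero and variance one such that

$$E\Big|\sum_{i=1}^nX_i\Big|^t<n\big(E|X_1|^t-1\big)+E\Big|\sum_{i=1}^n\varepsilon_i\Big|^t.\tag{5}$$

For $2<t<4$ the same statement holds with the opposite strict inequality.

**Theorem 5.** For every $t\ge4$ there are independent two-valued mean zero r.v.'s $X_1,X_2,X_3$ for which $E|\sum_{i<j}X_iX_j|^t$ is strictly smaller than its infimum over independent symmetric r.v.'s with the same individual second and $t$th absolute moments.

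<u>Remark.</u> Multiplying the sum in (5) by $\ell-1$ independent signs shows that (2) fails for every $\ell$ when $4<t<5$. Likewise, for $2<t<4$ the right side of (2) is not an upper bound over $M(a,b)$. The extreme values over $M(a,b)$ in these two intervals are not determined here.

**3. Preliminaries.** Write $x^{\langle p\rangle}=|x|^p\operatorname{sgn}x$, $x_+=\max(x,0)$ and $T_c(x)=\max(-c,\min(x,c))$. Let $U,U'$ be uniform on $[-1,1]$, and let $B$ have density $\frac34(1-u^2)$ on $[-1,1]$. These r.v.'s are independent of each other and of everything else. The density of $B$ is at most $3/2$ times that of $U$.

A r.v. is *symmetric unimodal* if its law is a mixture of the laws of $cU$, $c\ge0$. The law of $B$ is such a mixture, with $c\le1$. By Wintner's theorem, a sum of independent symmetric unimodal r.v.'s is symmetric unimodal (see Dharmadhikari and Joag-Dev (1988)).

For $a>0$ and $s\in\mathbf R$ put $r=(a^2+s^2/4)^{1/2}$. Let $\xi(a,s)$ take the values $x_\pm=s/2\pm r$ with probabilities $P_\pm=\frac12(1\mp s/(2r))$. Every nondegenerate two-point mean zero law has this form. Since $\xi^2=s\xi+a^2$,

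$$E\xi=0,\qquad E\xi^2=a^2,\qquad E\xi^3=a^2s,\qquad E\xi^4=a^4+a^2s^2.$$

In law, $\xi(a,0)=a\varepsilon$ and $\xi(a,-s)=-\xi(a,s)$.

Fix $a_1,\dots,a_n>0$. For $s\in\mathbf R^n$ take independent $\xi_j=\xi(a_j,s_j)$, with corresponding numbers $r_j$, and set

$$S=S(s)=\sum_j\xi_j,\quad S_j=S-\xi_j,\quad U_j=\frac{s_j}2+r_jU,\quad B_j=\frac{s_j}2+r_jB,\quad\sigma^2=\sum_ja_j^2.$$

Write $R,R_j$ for $S,S_j$ at $s=0$. Empty sums are allowed.

**Lemma 1.** For locally absolutely continuous $f$,

$$ESf(S)=\sum_ja_j^2Ef'(S_j+U_j),\qquad E\,cUf(cU)=\frac{c^2}3Ef'(cB).\tag{6}$$

If $f\in C^2$ and $f''$ is locally absolutely continuous, then

$$\frac{\partial}{\partial s_j}Ef(S)=\frac{a_j^2}6Ef'''(S_j+B_j).\tag{7}$$

The relations (6) are cases of the zero bias identity of Goldstein and Reinert (1997).

Proof. We have $E\xi f(\xi)=a^2(f(x_+)-f(x_-))/(2r)$, which gives the first relation in (6). The second is an integration by parts. Next, $dx_\pm/ds=P_\mp$, $dP_+/ds=-a^2/(4r^3)$ and $P_+P_-=a^2/(4r^2)$. Hence

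$$\frac d{ds}Ef(\xi)=\frac{a^2}{4r^2}\Big(f'(x_+)+f'(x_-)-\frac{f(x_+)-f(x_-)}r\Big)=\frac{a^2}{8r^3}\int_{-r}^r(r^2-u^2)f'''(s/2+u)\,du.$$

Conditioning on $S_j$ gives (7). ∎

**Lemma 2.** Let $0<\alpha<1$ and $\lambda=4(\alpha+2)/(\alpha+3)$. Then $\lambda E|x+B|^\alpha\le3E|x+U|^\alpha$ for all $x\in\mathbf R$.

Proof. We may assume $x\ge0$. With $q=(\alpha+1)/2$, direct integration gives

$$3E|x+U|^\alpha-\lambda E|x+B|^\alpha=\frac{6\big[(x-q)^2(x+1)^{2q}-(x+q)^2(x-1)^{\langle2q\rangle}\big]}{(\alpha+1)(\alpha+3)^2}.$$

This is clearly nonnegative for $x\le1$. For $x>1$, nonnegativity is equivalent to $\operatorname{artanh}(q/x)\le q\operatorname{artanh}(1/x)$, which holds because $\operatorname{artanh}$ is convex on $[0,1)$ and $q<1$. ∎

The next two lemmas share the following reduction. Let $f$ be odd and as in (7), with $f'''\ge0$. Let $y\ge0$ and $s_j\ge-2y$ for all $j$. For $v\ge0$ put

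$$S^v=S(-2v,\dots,-2v),\qquad h(v)=Ef(v+S^v)-f(v).$$

By (7), $Ef(y+S)$ is nondecreasing in each $s_j$, so $Ef(y+S)-f(y)\ge h(y)$. Moreover $h(0)=0$ and

$$h'(v)=Ef'(v+S^v)-f'(v)-\frac13\sum_ja_j^2Ef'''(v+S_j+B_j),\tag{8}$$

where $S_j,B_j$ are taken at $(-2v,\dots,-2v)$. Thus $Ef(y+S)\ge f(y)$ follows once $h'\ge0$ on $[0,y]$.

**Lemma 3.** Let $f$ be odd with $f''=T_c$, $c>0$. If $y\ge0$ and $s_j\ge-2y$ for all $j$, then $Ef(y+S)\ge f(y)$.

Proof. First let $y\le c$ and $0\le v\le y$. Bound the density of $B$ in (8) by $3/2$ times that of $U$, and use (6) and $ES^v=0$. This gives $h'(v)\ge ED(S^v)$, where

$$D(z)=f'(v+z)-f'(v)-\frac z2\big(f''(v+z)+f''(v)\big)=\int_0^{|z|}\Big(\frac{|z|}2-u\Big)f'''(v+u\operatorname{sgn}z)\,du.$$

Since $f'''=1_{[-c,c]}$ and $|v|\le c$, the last factor is nonincreasing in $u$. Hence $D\ge0$, which settles this case.

For $0<c\le y$, observe that $f(x)$ differs from $c[x^2/2-E(cU-x)_+^2]$ by an affine function. Therefore

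$$Ef(y+S)-f(y)=c\big[\sigma^2/2-E(cU-y-S)_+^2\big].$$

The last expectation is an even convex function of $c$, so the bracket is nonincreasing in $c\ge0$. By the first case it is nonnegative at $c=y$. ∎

**Lemma 4.** Let $p\in(2,3)\cup(3,4)$, and let $W$ be a bounded symmetric unimodal r.v. independent of $S$. If $y\ge0$ and $s_j\ge-2y$ for all $j$, then

$$E(y+W+S)^{\langle p\rangle}\ge E(y+W)^{\langle p\rangle}.$$

Proof. By mixing, it suffices to treat $W=cU$. By continuity and scaling we may take $c=1$. Put $\alpha=p-3$ and

$$f(x)=\frac{E(x+U)^{\langle p\rangle}}{p(p-1)(p-2)},\qquad k(x)=f'''(x)=E|x+U|^\alpha.$$

Then $k'(x)=(|x+1|^\alpha-|x-1|^\alpha)/2$ for $x\ne\pm1$.

If $2<p<3$, the even continuous function $k$ decreases to zero on $[0,\infty)$. Hence $f''=\int T_c\,\nu(dc)$ for a finite positive measure $\nu$ on $(0,\infty)$, and Lemma 3 gives the result.

Let $3<p<4$. Now $k'$ is odd and continuous. It is positive on $(0,\infty)$, convex on $[0,1]$ and decreasing on $[1,\infty)$. With $q=(\alpha+1)/2$,

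$$qk(x)-xk'(x)=\tfrac14\big[(1+x)|1-x|^\alpha+(1-x)(1+x)^\alpha\big]\ge0,\qquad x\ge0.\tag{9}$$

Fix $v\ge0$. By (8), Lemma 2 and (6),

$$\lambda h'(v)\ge E\varphi(v+S^v)-\varphi(v),\qquad\varphi(x)=\lambda f'(x)-(x-v)f''(x).$$

Put $z=\max(1,v)$, let $f_1$ be odd with $f_1''=(k'(z)/z)T_z$, and set $\chi=\varphi-vf_1$. Lemma 3 gives $Ef_1(v+S^v)\ge f_1(v)$. Since $ES^v=0$, it is enough to prove that $\chi$ lies above its tangent at $v$.

Let $\delta=(1-\alpha)/(\alpha+3)$, so that $\lambda-2=1-\delta=(1+\delta)q$. Then $\chi''=e+v\,o$, where

$$e(x)=(1-\delta)k(x)-xk'(x),\qquad o(x)=k'(x)-\frac{k'(z)}zT_z(x).$$

The function $e$ is even and $o$ is odd. By (9), for $x\ge0$ we have both $e(x)\ge qk(x)-xk'(x)\ge0$ and $e(x)\ge\delta xk'(x)$. We check that $\chi''\ge0$ outside $(-v,0)$.

(a) *$x\le-v$.* For $u\ge z$ we have $o(u)\le0$ because $k'$ decreases on $[1,\infty)$. If $v<1$, convexity of $k'$ gives $o(u)\le0$ on $[0,1]$ too. So $o(x)=-o(|x|)\ge0$.

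(b) *$0\le x\le1$.* We have $v\,o(x)\ge k'(x)-xk'(1)$. For $v\le1$ this holds because the right side equals $o(x)\le0$. For $v>1$ it holds because the left side equals $vk'(x)-xk'(v)$. By (9),

$$\chi''(x)\ge\tfrac12(1+x)^\alpha-2^{\alpha-1}x+\tfrac14(1-x)\big[(1+x)^\alpha-(1-x)^\alpha\big]\ge0,$$

since $((1+x)/2)^\alpha\ge x$.

(c) *$1\le x\le z$.* Here $o(x)\ge k'(x)-k'(z)\ge0$.

(d) *$x>z$.* Here $\chi''(x)\ge L(x):=e(x)+z(k'(x)-k'(z))$, and

$$L(z)\ge\delta zk'(z),\qquad L'(x)=-\delta k'(x)-(x-z)k''(x).$$

Since $EU(x+U)^{\alpha-2}\le0$,

$$-k''(x)=\alpha(1-\alpha)E(x+U)^{\alpha-2}\ge(1-\alpha)k'(x)/x.$$

Thus $L'\ge-\delta k'(z)$ on $(z,2z)$, while $L'\ge((1-\alpha)/2-\delta)k'\ge0$ on $[2z,\infty)$. Consequently $L\ge0$.

It follows that $\chi'(x)\ge\chi'(v)$ for $x\ge v$. For $x\le v$, the part of $[x,v]$ that lies in $[-v,0]$ can be paired with its reflection, and $\int_{-u}^u\chi''=\int_{-u}^ue\ge0$ for $u\ge0$. Hence $\chi'(x)\le\chi'(v)$ for $x\le v$. This proves the tangent inequality. ∎

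**Lemma 5.** Let $p\in(2,3)\cup(3,4)$, $y,r>0$, $x,c\ge0$, and $-2y\le s_j\le0$ for all $j$. Put $Z=x+cU'+S$. Then

$$(p+1)\big[E(Z+rB)^{\langle p\rangle}-E(Z+rU)^{\langle p\rangle}\big]<py\,E|Z+rU|^{p-1}.\tag{10}$$

Proof. Put $m=p-1$, $\tau=1/(3\sqrt3)$, $w=E(Z+rU)^2\ge\sigma^2+r^2/3$, and

$$g(u)=E(u+rU)^{\langle p\rangle}-E(u+rB)^{\langle p\rangle}.$$

The left side of (10) is $-(m+2)Eg(Z)$. The function $g$ is odd. It is nondecreasing because $|\cdot|^m$ is convex and $B$ is a mixture of uniform r.v.'s on symmetric subintervals of $[-1,1]$. Thus $Eg(x+cU'+R)\ge0$. Integrating (7) along the segment from $0$ to $s$ gives

$$-Eg(Z)\le\frac y3\,H,\qquad H=\sup_{0\le\theta\le1}\sum_ja_j^2E(g''')_+(x+cU'+S_j+B_j),\tag{11}$$

where $S_j,B_j$ are taken at $\theta s$.

The difference of the densities of $U$ and $B$ is $(3u^2-1)/4$ on $[-1,1]$. Its positive and negative parts each have mass $\tau$. Let $\zeta_1,\zeta_0$ have these parts, divided by $\tau$, as densities, and couple them so that they have the same sign. Then $|\zeta_1|\ge|\zeta_0|$, so

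$$E|\zeta_1-\zeta_0|=\frac{E|U|-E|B|}\tau=\frac1{8\tau},\qquad g'''(u)=pm(m-1)\tau E\big(|u+r\zeta_1|^{m-2}-|u+r\zeta_0|^{m-2}\big).$$

*The case $3<p<4$.* Put $\alpha=m-2\in(0,1)$. Subadditivity and concavity of $u^\alpha$ give $g'''\le pm(m-1)\tau(r/(8\tau))^\alpha$. The weighted arithmetic-geometric mean inequality gives

$$\sigma^2r^\alpha\le\frac2m\Big(\frac{3\alpha}m\Big)^{\alpha/2}w^{m/2}\le\frac2mw^{m/2}.$$

By (11), the left side of (10) is at most

$$py\,w^{m/2}\cdot\tfrac23(\alpha+4)(\alpha+1)\tau(8\tau)^{-\alpha}.$$

The factor after the dot increases on $[0,1]$, because $\log(8\tau)<1/2$, and equals $5/6$ at $\alpha=1$. Since $w^{m/2}\le E|Z+rU|^m$, we obtain (10).

*The case $2<p<3$.* Integration by parts gives

$$|g(u)|=\Big|\frac{pr}4\int_{-1}^1(v-v^3)|u+rv|^m\,dv\Big|\le p\tau r\,E|u+rU|^m.$$

This proves (10) if $y\ge4\tau r$. Assume therefore that $y<4\tau r$. For real $\eta$,

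$$\int\big(|u+\eta|^{m-2}-|u|^{m-2}\big)_+du=\frac{2(|\eta|/2)^{m-1}}{m-1}.$$

By concavity of $u^{m-1}$, it follows that

$$N:=\int(g''')_+\le2pm\tau\Big(\frac r{16\tau}\Big)^{m-1}.$$

Choose a primitive $G$ of $(g''')_+$ with $|G|\le N/2$. Comparing the densities of $B$ and $U$ and applying (6) to $G$, we get $H\le\frac34N\sigma$. Since $r\le\sqrt{3w}$ and $\sigma\le\sqrt w$, the left side of (10) is at most

$$py\,w^{m/2}\cdot\frac\tau2\,m(m+2)\Big(\frac9{16}\Big)^{m-1}\le\frac{\sqrt3}4\,py\,w^{m/2}.$$

The last step uses that $m(m+2)(9/16)^{m-1}$ increases on $[1,2]$.

The r.v. $Z+rU$ has mean $x\ge0$, third cumulant $\sum a_j^2s_j\le0$, and fourth cumulant at most $4y^2\sigma^2$. Therefore

$$E(Z+rU)^4\le3w^2+4y^2\sigma^2\le3w^2+\frac{64}9\,\sigma^2\,\frac{r^2}3\le\Big(3+\frac{16}9\Big)w^2<5w^2.$$

Hölder's inequality now gives $E|Z+rU|^m\ge5^{-(2-m)/2}w^{m/2}\ge w^{m/2}/\sqrt5$. As $\sqrt3/4<1/\sqrt5$, (10) follows. ∎

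**Lemma 6.** Let $t\ge5$, $c\ge0$, and

$$J(y,s)=E|y+cU'+S(s)|^t-E|y+cU'|^t.$$

Then $J(y,s)\ge J(0,0)$ for all $y\in\mathbf R$ and $s\in\mathbf R^n$.

Proof. We may assume $n\ge1$. Differentiating $E|y+cU'+\theta S|^t$ in $\theta$ and using (6), we find

$$J(y,s)=t(t-1)\sum_ja_j^2\int_0^1\theta\,E|y+cU'+\theta(S_j+U_j)|^{t-2}\,d\theta.\tag{12}$$

*Step 1: $5\le t\le7$.* By continuity in $t$ we may assume $p=t-3\in(2,3)\cup(3,4)$. The r.v. inside the modulus in (12) has second moment at least $(y+\theta s_j/2)^2+\theta^2s_j^2/12$. Hence $J\to\infty$ as $|(y,s)|\to\infty$, and $J$ attains its minimum at some $(y,s)$. Since $J(-y,-s)=J(y,s)$, we may take $y\ge0$.

Put $y_j=y+s_j/2$ and $W_j=cU'+r_jB$. The r.v. $W_j$ is symmetric unimodal. At the minimum, (7) gives

$$E(y_j+W_j+S_j)^{\langle p\rangle}=0,\qquad j=1,\dots,n.\tag{13}$$

Write $s^*=\max_js_j$ and $s_*=\min_js_j$.

Suppose $s^*+s_*\ge-2y$, and choose $j$ with $s_j=s^*$. Then $y_j\ge y/2\ge0$, and $s_i\ge-2y_j$ for all $i$. Lemma 4 and (13) give $E(y_j+W_j)^{\langle p\rangle}\le0$, so $y_j=0$. This forces $y=s^*=s_*=0$, which is the desired conclusion.

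It remains to exclude the case $s^*+s_*<-2y$. Choose $j$ with $s_j=s_*$. If $y_j<0$, then $-s_i>-2|y_j|$ for all $i$. Lemma 4 applied to $-S_j$ then gives $E(|y_j|+W_j-S_j)^{\langle p\rangle}>0$, contrary to (13). Thus $s_*\ge-2y$, and hence $s^*<0$. We conclude that

$$y>0,\qquad-2y\le s_j\le0,\qquad y_j\ge0\quad\text{for all }j.$$

Put $V=y+cU'$ and $\Delta f=Ef(V+S)-Ef(V)$. Define $\tilde\Delta$ in the same way with $y+cB$ in place of $V$. By (6),

$$\Delta(xf)=y\,\Delta f+\frac{c^2}3\tilde\Delta f'+\sum_ja_j^2Ef'(V+S_j+U_j).\tag{14}$$

Lemma 4 gives $\Delta x^{\langle p\rangle}\ge0$ and $\tilde\Delta x^{\langle p\rangle}\ge0$. Jensen's inequality gives $\tilde\Delta|x|^{p-1}\ge0$. Applying (14) to $f=|x|^{p+1}$ and then to $f=x^{\langle p\rangle}$, we obtain

$$\frac1t\frac{\partial J}{\partial y}=\Delta x^{\langle p+2\rangle}\ge\sum_ja_j^2\Big[(p+1)E(V+S_j+U_j)^{\langle p\rangle}+py\,E|V+S_j+U_j|^{p-1}\Big].$$

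Each bracket is strictly positive, by (13) and Lemma 5 with $x=y_j$, $r=r_j$ and $S_j$ in place of $S$. This is impossible at a minimum.

*Step 2: from $t-2$ to $t$.* Suppose the lemma holds for the exponent $t-2\ge5$, for all $n$ and all $a_j$. Taking $c=0$, we have $E|y+S|^{t-2}\ge E|R|^{t-2}$ for every $y$. A uniform r.v. is the bounded limit of the sums $\sum_{k\le K}2^{-k}\varepsilon_k$, and multiples of these signs may be adjoined to the summands of $S$. Consequently

$$E|y+cU'+\theta(S_j+U_j)|^{t-2}\ge E|cU'+\theta(R_j+r_jU)|^{t-2}\ge E|cU'+\theta(R_j+a_jU)|^{t-2}.$$

The second inequality uses $r_j\ge a_j$ and convexity. Substituting in (12) proves the lemma for $t$. ∎

**Lemma 7.** For $t\ge5$, the function $\Phi(s)=E|S(s)|^t-\sum_jE|\xi_j|^t$ satisfies $\Phi(s)\ge\Phi(0)$.

Proof. For $5\le t\le7$ we may again assume $p=t-3\in(2,3)\cup(3,4)$. By (7), $\partial\Phi/\partial s_j$ is a positive multiple of

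$$E(s_j/2+r_jB+S_j)^{\langle p\rangle}-E(s_j/2+r_jB)^{\langle p\rangle}.$$

Lemma 4 shows that this is nonnegative when $s_j=\max_i|s_i|$. By reflection it is nonpositive when $-s_j=\max_i|s_i|$.

Consider the piecewise linear path $(T_\rho(s_1),\dots,T_\rho(s_n))$, $0\le\rho\le\max_i|s_i|$, from $0$ to $s$. Only coordinates of largest modulus move along it, and they move away from zero. Hence $\Phi$ does not decrease along the path.

Let $t\ge7$. Relation (6) with $f=x^{\langle t-1\rangle}$, followed by Lemma 6 with the exponent $t-2$, gives

$$\frac{\Phi(s)}{t-1}=\sum_ja_j^2\big(E|S_j+U_j|^{t-2}-E|U_j|^{t-2}\big)\ge\sum_ja_j^2\big(E|R_j+r_jU|^{t-2}-E|r_jU|^{t-2}\big).$$

The function $x\mapsto E|R_j+x|^{t-2}-|x|^{t-2}$ is even, and its second derivative is nonnegative by Jensen's inequality. So replacing $r_j$ by $a_j\le r_j$ does not increase the right side. After this replacement it equals $\Phi(0)/(t-1)$. ∎

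**4. Proofs of the theorems.**

**Proof of Theorem 2.** We begin with (3). For $t=4$ it is an identity, since $E(\sum X_i)^4=\sum EX_i^4+6\sum_{i<j}a_i^2a_j^2$.

Let $t\ge5$. Every mean zero law is a mixture of mean zero laws on at most two points (Kallenberg (2002), Lemma 14.4; Ruzankin (2014) uses the same reduction). Choose the mixing variables independently for different $i$. Let $A_i$ be the conditional variance of $X_i$ given its mixing variable, so that $EA_i=a_i^2$. Applying Lemma 7 conditionally, with the zero summands omitted, we get

$$E\Big|\sum_iX_i\Big|^t-\sum_iE|X_i|^t\ge E\Psi(A_1,\dots,A_n),\qquad\Psi(w)=E\Big|\sum_i\sqrt{w_i}\,\varepsilon_i\Big|^t-\sum_iw_i^{t/2}.$$

The function $\Psi$ is convex in each argument. This is the fact behind the symmetric case (Utev (1985); Chasapis et al. (2023), Lemma 14), and for $t\ge5$ it is quickly verified. If $Z$ is bounded and symmetric, then $f(x)=E|x+Z|^t-|x|^t$ is even, and $f^{(4)}\ge0$ by Jensen's inequality. So $f'$ is convex on $[0,\infty)$ with $f'(0)=0$. Hence $f'(x)/x$ is nondecreasing and $f(\sqrt w)$ is convex.

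Applying Jensen's inequality to each $A_i$ in turn gives $E\Psi(A_1,\dots,A_n)\ge\Psi(a_1^2,\dots,a_n^2)$. This proves (3).

Next write $Q=\sum_jX_{\ell j}Q_j$, where each $Q_j$ is a decoupled form in the first $\ell-1$ rows of $X$. Conditionally on these rows, (3) applies to the r.v.'s $X_{\ell j}Q_j$. Therefore

$$E|Q|^t\ge\sum_j(b_{\ell j}-a_{\ell j}^t)E|Q_j|^t+E\Big|\sum_ja_{\ell j}\varepsilon_{\ell j}Q_j\Big|^t.\tag{15}$$

The weights $b_{\ell j}-a_{\ell j}^t$ are nonnegative. For fixed signs, the last sum is also a decoupled form of order $\ell-1$. Induction on $\ell$ shows that $E|Q|^t$ is at least the right side of (2).

For the reverse inequality we use the symmetric laws from the proof of Lemma 5 of Ibragimov, Sharakhmetov and Cecen (1999). If $b=a^t$, take $X_\delta=a\varepsilon$. If $b>a^t$ and $0<\delta<1$, define $h>a$ by

$$(1-\delta)a^t+\delta a^2h^{t-2}=b.$$

Let $X_\delta$ be symmetric, with modulus $a$ with probability $1-\delta$, modulus $h$ with probability $\delta a^2/h^2$, and modulus $0$ otherwise. Then $EX_\delta^2=a^2$ and $E|X_\delta|^t=b$. As $\delta\to0$, we have $h\to\infty$ and $\delta a^2h^{t-2}\to b-a^t$. Thus, for any pair $(Y,Z)$ with finite $t$th moments that is independent of $X_\delta$,

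$$E|X_\delta Y+Z|^t\to(b-a^t)E|Y|^t+E|a\varepsilon Y+Z|^t.$$

Give each $X_{ki}$ such a law, with its own parameter $\delta_{ki}$. Letting the parameters of row $\ell$ tend to zero one after another turns $E|Q|^t$ into the right side of (15). Doing the same in rows $\ell-1,\dots,1$ gives the right side of (2) as an iterated limit of admissible values. ∎

**Proof of Theorem 3.** Put $y=\sum_iEX_i$ and decompose each $X_i-EX_i$ into two-point laws as above. Lemma 6 with $c=0$ gives

$$E\Big|\sum_iX_i\Big|^t\ge|y|^t+E\Big|\sum_i\sqrt{A_i}\,\varepsilon_i\Big|^t.$$

The function $\Psi(w)+\sum_iw_i^{t/2}$ is convex in each argument, so Jensen's inequality gives (4). ∎

**Proof of Theorem 4.** Let $t\in(2,4)\cup(4,5)$. Let $X_1,\dots,X_n$ be independent copies of $\xi(1,s)$, where now $s\in\mathbf R$. Put

$$\Phi(s)=E\Big|\sum_jX_j\Big|^t-nE|X_1|^t,\qquad\phi(s,u)=Ee^{iuX_1},\qquad D(s,u)=\operatorname{Re}(\phi^n-n\phi).$$

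Let $P$ be the Taylor polynomial of $\cos$ at zero, of degree $2$ if $t<4$ and of degree $4$ if $t>4$. By scaling,

$$|x|^t=C_t\int_0^\infty(\cos ux-P(ux))\,u^{-t-1}\,du,$$

where $C_t$ has the sign of $4-t$. For $k=0,2,4$, the quantity $E(\sum X_j)^k-nEX_1^k$ does not depend on $s$. Hence

$$\Phi(s)-\Phi(0)=C_tK(s),\qquad K(s)=\int_0^\infty(D(s,u)-D(0,u))\,u^{-t-1}\,du.$$

The function $K$ is even and $K(0)=0$. Both assertions will follow if $K''(0)>0$.

Put $\omega(u)=\sin u-u\cos u$. By (7),

$$\partial_s\phi=-\frac{i}{2r^3}\,e^{isu/2}\omega(ru).$$

At $s=0$ we therefore have $\phi=\cos u$, $\partial_s\phi=-i\omega(u)/2$ and $\partial_s^2\phi=u\omega(u)/4$. For fixed $n$ and uniformly in $|s|\le1$, the derivatives $\partial_sD$ and $\partial_s^2D$ are $O(u^6)$ at zero and $O(u^2)$ at infinity. We may thus differentiate under the integral, and we get

$$4K''(0)=-n(n-1)\int_0^\infty\frac{\omega(u)^2}{u^{t+1}}\cos^{n-2}u\,du-n\int_0^\infty\frac{\omega(u)}{u^t}(1-\cos^{n-1}u)\,du.\tag{16}$$

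We have $|\omega(u)|\le\min(u^3,1+u)$ and $0\le1-\cos^{n-1}u\le\min(2,nu^2)$. So the second integral in (16) is $O(1+n^{(t-4)/2})$, which is $o(\sqrt n)$ because $t<5$.

The function $\omega(u)^2u^{-t-1}$ extends continuously to $[0,\infty)$ with value zero at $0$, again because $t<5$. It is $O(u^{1-t})$ at infinity and equals $(k\pi)^{1-t}$ at $k\pi$. Apply Laplace's method on $[0,\pi/2]$ and on each interval $|u-k\pi|\le\pi/2$, and sum by dominated convergence. As $n\to\infty$ through odd values,

$$\sqrt n\int_0^\infty\frac{\omega(u)^2}{u^{t+1}}\cos^{n-2}u\,du\longrightarrow\sqrt{2\pi}\sum_{k\ge1}(-1)^k(k\pi)^{1-t}<0.$$

By (16), $n^{-3/2}K''(0)$ has a positive limit along odd $n$. ∎

**Proof of Theorem 5.** Fix $s\ne0$ and take independent $X_1=\xi(1,s)$, $X_2=\xi(1,-s)$ and $X_3=z\varepsilon$, $z>0$. Then $b:=E|X_1|^t=E|X_2|^t>1$.

The event $X_1+X_2\ne0$ has probability $2P_+P_-=1/(2r^2)$. On this event $|X_1X_2|=1$ and $|X_1+X_2|=2r$. Thus $E|X_1X_2|^{t-2}(X_1+X_2)^2=2$, and as $z\to0$,

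$$E|X_1X_2+X_3(X_1+X_2)|^t=b^2+t(t-1)z^2+o(z^2).$$

Now replace $X_1,X_2$ by the symmetric r.v.'s $X_\delta$ from the proof of Theorem 2, with $a=1$, and let their parameters tend to zero in turn. This shows that the infimum over symmetric r.v.'s is at most

$$(b-1)^2+2(b-1)E|\varepsilon_1+z\varepsilon_3|^t+E|\varepsilon_1\varepsilon_2+z\varepsilon_3(\varepsilon_1+\varepsilon_2)|^t.$$

For $t\ge4$ the infimum equals this value, by relation (8) in Theorem 4 of Ibragimov, Sharakhmetov and Cecen (1999). Its expansion is $b^2+b\,t(t-1)z^2+o(z^2)$. Since $b>1$, the assertion holds for small $z$. ∎
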